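# A Trichotomy for Imitating Deterministic Time-Varying Experts with a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a simulator can replace expert queries in imitation learning. The expert is deterministic and uses a separate member of a known class $F$ at each of $T$ steps. The learner has $N$ demonstrations, the exact dynamics and unlimited computation.

Suppose that $F$ has supervised error $\Theta(1/N)$, mistakes are recoverable, and $2\le T\le N$. Queries then give regret $O(T/N)$. Without queries, we prove that the minimax regret has one of exactly three orders, with constants depending on $F$:

- $T/N$ if the star number of $F$ is finite;
- $T\log T/N$ if the star number is infinite and the graph dimension is finite;
- $T^2/N$ if the graph dimension is infinite.

Two-action linear policies in dimension at least three belong to the middle case, whose rate is attained by a new ensemble algorithm. For horizons $T\ge 10N$ we treat every class and every bounded metric loss. The best per-step error is then, within a factor of 40, the supervised error of the *worst* hypothesis that fits the data.

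## 1 Introduction

A policy trained on demonstrations is tested on the states that its own actions produce. Behavioral cloning can therefore turn a supervised error $\epsilon$ into regret $\epsilon T^2$ (Ross & Bagnell, 2010). If the expert can recover from mistakes and will label the learner's states, the regret falls to $\epsilon T$ (Ross et al., 2011).

Brantley et al. (2020) proposed to obtain the same improvement from environment interaction alone. Their algorithm, DRIL, penalizes visits to states where an ensemble of cloned policies disagrees. They bound its regret by $O(\kappa\epsilon T)$, evaluate the coefficient $\kappa$ on a three-state problem, and leave its wider characterization open. Behind this lies a question about all algorithms: how small can such a coefficient be when the expert cannot be queried?

We answer this question for deterministic, realizable experts with separate parameters at each step, in the worst case over known environments. We take $\epsilon$ to be the statistical error of supervised learning. For any fixed class with $\epsilon=\Theta(1/N)$, and $2\le T\le N$, the best coefficient is of order $1$, $\log T$ or $T$.

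In the first case, an idealized form of DRIL is optimal. In the last, no use of the simulator improves on the rate of behavioral cloning. The middle case contains two-action linear policies. For these we determine the minimax regret under recoverability up to universal constants, for all $T$ and all $N\ge d\ge3$, where $d$ is the dimension:

$$\Theta\Big(\frac{dT}{N}\,\log\big(2+\min\{T,N/d\}\big)\Big).$$

The proofs use two constructions. The upper bound imitates a round of expert queries by guessing the answers. Only demonstrations on which the clone errs require guesses, so the resulting ensemble has a size controlled by $T$ instead of $N$. The lower bound builds the symmetrization argument of learning theory into an MDP. Each branch has two lanes, one holding a training sample and one holding a ghost sample, and the learner cannot tell which is which.

## 2 Preliminaries

Fix a feature space $\mathcal X$, a possibly infinite action space $\mathcal A$, and a class $F\subseteq\mathcal A^{\mathcal X}$. An *environment* $M$ consists of a finite state set, an initial distribution, transition kernels for $T$ steps, and a map from states to features. We write $x_t$ and $a_t$ for the feature and action at step $t$. A policy $(f_1,\dots,f_T)$ in $\Pi=F^T$ plays $a_t=f_t(x_t)$.

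**Assumption 1.** *(Realizability) The expert $\pi^\star=(f_1^\star,\dots,f_T^\star)$ belongs to $\Pi$.*

**Assumption 2.** *(Simulator, no queries) The learner knows $M$ and $F$ and receives $N\ge1$ independent expert trajectories. It observes no costs and no other expert actions. Its computation is unrestricted, and it may output any randomized, history-dependent policy.*

Let $\ell\le1$ be a metric on $\mathcal A$. **Unless stated otherwise, $\ell$ is the 0–1 loss.** The on-policy error and its minimax value are

$$J_{\exp}(\pi)=\frac1T\sum_{t=1}^T\mathbb E_\pi\,\ell\big(a_t,f_t^\star(x_t)\big),\qquad R(N,T)=\sup_M\ \inf_{\text{learner}}\ \sup_{\pi^\star\in\Pi}\ \mathbb E\,J_{\exp}(\hat\pi).$$

Let $J_{\rm C}$ denote expected total task cost. A cost is *$u$-recoverable* if $Q_t^{\pi^\star}(s,a)-Q_t^{\pi^\star}(s,\pi^\star)\le u$ for all $t,s,a$.

**Theorem 1.** *(Ross et al., 2011) For a $u$-recoverable cost, $J_{\rm C}(\pi)-J_{\rm C}(\pi^\star)\le uT\,J_{\exp}(\pi)$.*

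The cost $\mathbb 1\{a_t\ne f_t^\star(x_t)\}$ is 1-recoverable and gives equality. Hence $T\cdot R(N,T)$ is exactly the minimax regret over 1-recoverable costs.

Let $\epsilon(N)$ be the minimax expected loss of supervised learning from $N$ independent examples. The worst case is over targets in $F$ and finitely supported feature distributions.

**Theorem 2.** *(Ross & Bagnell, 2010) Behavioral cloning with an optimal supervised learner has $\mathbb E J_{\exp}\le T\epsilon(N)$. Forward training, which at each step queries the expert on $N$ states reached by the previously trained steps, has $\mathbb E J_{\exp}\le\epsilon(N)$ for any $\ell$.*

Forward training uses $NT$ labels, as many as $N$ demonstrations contain. The ratio $R(N,T)/\epsilon(N)$ is thus the best coefficient that a method without queries can guarantee in place of $\kappa$.

The *graph dimension* of $F$ (Natarajan, 1989) is the supremum of $k$ for which there are pairs $(x^1,y^1),\dots,(x^k,y^k)$ such that every subset of $[k]$ equals $\{i:f(x^i)=y^i\}$ for some $f\in F$. With two actions it is the VC dimension. We use three published facts.

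1. A binary class of VC dimension at most $d$, where $d\ge1$, has at most $(e(1+k/d))^d$ patterns on $k$ points (Sauer, 1972).
2. Such a class has a learner with expected error at most $d/(m+1)$ from $m$ realizable examples (Haussler et al., 1994).
3. A class of graph dimension $d$ has a learner with expected error at most $c_0d/m$, for a universal $c_0$ (Asilis et al., 2025).

## 3 Algorithm

Let $V_t$ be the set of $f\in F$ that fit all demonstrations at step $t$. A first approach treats $V_t$ as an ensemble and minimizes, over $\pi\in\Pi$,

$$J_{\rm dis}(\pi)=\frac1T\sum_{t=1}^T\ \sup_{f\in V_t}\ \mathbb E_\pi\,\ell\big(a_t,f(x_t)\big).\tag{1}$$

Moving the supremum inside the expectation gives a fixed pointwise cost, which we call *idealized DRIL*. Throughout, a minimum that is not attained is approximated to negligible tolerance.

We will see that (1) is optimal for long horizons. For shorter horizons its guarantee can contain a factor $\log N$, which Algorithm 1 reduces to $\log T$.

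The algorithm starts from a clone $\bar\pi=(\bar f_1,\dots,\bar f_T)$. If the expert labeled rollouts of $\bar\pi$, we could learn where the clone errs on its own states. A demonstration on which the clone makes no mistake is already such a labeled rollout. For the remaining demonstrations, we try every labeling that the class allows.

> **Algorithm 1** (for $F$ of finite graph dimension $d\ge 1$)
>
> 1. Take disjoint sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of $m=\lfloor N/3\rfloor$ demonstrations each.
> 2. Train each $\bar f_t$ on step $t$ of $\mathcal D_1$, using the learner of Fact 3.
> 3. Splice each trajectory in $\mathcal D_2$: keep it up to the first state where its action differs from $\bar\pi$, and from that state simulate $\bar\pi$.
> 4. For each $t$, list all labelings of the $m$ spliced features at step $t$ that are realized by $\mathcal E_t=\{\mathbb 1\{f\ne\bar f_t\}:f\in F\}$ and vanish on the trajectories that never differed from $\bar\pi$. Apply the learner of Fact 2 for $\mathcal E_t$ to each labeling. Call the resulting ensemble $G_t$.
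> 5. Return a minimizer $\hat\pi\in\Pi$ of $J_{\rm alg}$, defined below.

Let $I_t$ indicate that a trajectory has followed the clone through step $t$, meaning $a_j=\bar f_j(x_j)$ for all $j\le t$. Let $\widehat{\mathbb E}$ denote the average over $\mathcal D_3$. The objective is

$$J_{\rm alg}(\pi)=\frac1T\sum_{t=1}^T\Big[\max_{g\in G_t}\Big(\mathbb E_\pi[I_t\,g(x_t)]-3\widehat{\mathbb E}[I_t\,g(x_t)]\Big)+\sup_{f\in V_t}\mathbb E_\pi\big[(1-I_t)\,\mathbb 1\{a_t\ne f(x_t)\}\big]\Big].$$

The ensemble $G_t$ judges the policy while it follows the clone. The ensemble $V_t$ takes over once it departs.

## 4 Analysis

### 4.1 Complexity Measures

We call $F$ *nontrivial* if two of its members agree at one feature and differ at another. Otherwise one demonstration identifies the expert, and $R=0$.

**Definition 1.** *(Hanneke & Yang, 2015) The star number $\mathfrak s$ is the supremum of $k$ for which there are $x^1,\dots,x^k$ and $f_0,\dots,f_k\in F$ such that, for $i,j\in[k]$, $f_i(x^j)\ne f_0(x^j)$ exactly when $i=j$.*

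The graph dimension is at most $\mathfrak s$.

**Definition 2.** *The worst-interpolator error is*

$$U(n)=\sup_{P,\ f_0\in F}\ \mathbb E_{z_1,\dots,z_n\sim P}\ \sup_{f\in F:\ f(z_i)=f_0(z_i)\ \forall i}\ \mathbb E_{x\sim P}\,\ell\big(f(x),f_0(x)\big),$$

*where $P$ ranges over finitely supported distributions.*

Thus $\epsilon$ describes the best learning rule, and $U$ describes the worst rule that returns a consistent member of $F$.

### 4.2 Regret Bounds

Proofs are in Appendix A. We begin with Algorithm 1, for $N\ge3$. Its objective controls the on-policy error, and the expert has a small objective value.

**Lemma 1.** $\ \mathbb E J_{\exp}(\hat\pi)\le\mathbb E J_{\rm alg}(\hat\pi)+4d/m$.

**Lemma 2.** $\ \mathbb E J_{\rm alg}(\pi^\star)\le\frac{4d}{m}\ln\big(e\,(1+2\min\{c_0T,m/d\})\big)$.

**Theorem 3.** *If $F$ has graph dimension $1\le d<\infty$, then for a universal constant $C$,*

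$$R(N,T)\le C\,\frac dN\,\ln\big(2+\min\{T,N/d\}\big).$$

For the converse, say that $F$ has *$r$ switches* if there are features $x^\circ,x^1,\dots,x^r$, an action $y^\circ$, and pairs of actions $y_0^j\ne y_1^j$ with the following property. For every $\beta\in\{0,1\}^r$, some $g_\beta\in F$ satisfies $g_\beta(x^\circ)=y^\circ$ and $g_\beta(x^j)=y^j_{\beta_j}$ for all $j$. Every nontrivial class has one switch.

Let $\Delta\le1$ be the supremum of $\ell(f(x),g(x))$ over all $x$ and all $f,g\in F$ that agree at some feature.

**Lemma 3.** *Suppose $F$ has $r$ switches, $1\le k\le N$, and $L=T-\lceil k/r\rceil\ge0$.*

*(a) For the 0–1 loss, $R(N,T)\ge k/(8NT)$.*

*(b) For any $\ell$, if $L\,U(k+1)\ge2\Delta$, then $R(N,T)\ge kL\,U(k+1)/(16NT)$.*

The environments in this lemma have deterministic transitions, and at most one action in each episode affects the state.

**Theorem 4.** *For every class $F$, every metric $\ell\le1$, and every integer $2\le n\le\min\{N+1,T/10\}$,*

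$$\frac{n}{40N}\,U(n)\le R(N,T)\le U(N).$$

*The upper bound holds for all $T$ and is achieved by minimizing (1). In particular, for $N\ge2$ and $T\ge10N$,*

$$U(N)/40\le R(N,T)\le U(N).$$

Consequently, imitation without queries succeeds uniformly in the horizon if and only if $U(N)\to0$, that is, every interpolator generalizes. With queries, one good learning rule suffices.

**Theorem 5.** *(Trichotomy) Let $F$ be nontrivial and put $\tau=\min\{T,N\}$. For the 0–1 loss and all $N,T\ge1$, the following hold with constants depending only on $F$.*

1. *If $\mathfrak s<\infty$, then $R(N,T)=\Theta(1/N)$. Idealized DRIL attains this rate.*
2. *If $\mathfrak s=\infty$ and the graph dimension is finite, then $R(N,T)=\Theta(\ln(1+\tau)/N)$.*
3. *If the graph dimension is infinite, then $R(N,T)=\Omega(\tau/N)$. If also $\epsilon(N)=O(1/N)$, then $R(N,T)=\Theta(\tau/N)$, and behavioral cloning attains this rate.*

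For linear policies we also obtain the exact dependence on the dimension.

**Theorem 6.** *Let $F=\{x\mapsto\mathbb 1\{\langle w,x\rangle>0\}:w\in\mathbb R^d\}$ on $\mathcal X=\mathbb R^d$. For $N\ge d\ge3$ and every $T$, with universal constants,*

$$R(N,T)=\Theta\Big(\frac dN\ln\big(2+\min\{T,N/d\}\big)\Big).$$

Forward training has error at most $d/N$ for this class. The gap can be much larger in richer action spaces.

**Example 1.** *(Structured actions.)* We use a class of Daniely et al. (2015). Let $\mathcal X=\mathbb N$, and let the actions be a default $*$ together with all finite sets $B\subset\mathbb N$. Put $f_B(x)=B$ if $x\in B$, and $f_B(x)=*$ otherwise.

These are linear scoring policies with constant margin. For orthonormal vectors $e_*$ and $e_B$, take $\phi(x,*)=e_*/2$, $\phi(x,B)=\mathbb 1\{x\in B\}e_B$, and weight vector $e_*+e_B$.

Predicting $*$ until a label reveals $B$ gives $\epsilon(N)\le\max_p p(1-p)^N\le1/N$. The graph dimension is infinite. For $T\le N$, the regret is therefore $O(T/N)$ with queries and $\Theta(T^2/N)$ with a perfect simulator.

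**Example 2.** *(Safety filters.)* Let a feature be a closed convex set $K\subseteq\mathbb R^p$ containing the origin. Let $f_w(K)$ be the projection onto $K$ of a nominal action $w$. Nominal and executed actions lie in the ball of radius $1/2$, and $\ell$ is Euclidean distance.

Queries give error at most $1/(2\sqrt N)$ in every dimension. Without queries, $R(N,T)\ge1/560$ whenever $2\le N\le cp$ and $T\ge10N$, for a universal $c>0$. Appendix B proves both claims.

## 5 Related Work

The starting point for this paper is DRIL (Brantley et al., 2020). Its coefficient $\kappa$ depends on the learned ensemble and enters only an upper bound. Other guarantees without queries rely on a mixing expert (Ciosek, 2022), bounded density ratios (Spencer et al., 2021), or a class of rewards whose moments can be matched (Swamy et al., 2021). Our lower bounds apply to all such methods, including GAIL (Ho & Ermon, 2016), since the learner may be told the family of possible costs.

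Rajaraman et al. (2020) began the minimax study of tabular imitation, including the case of known transitions. Rajaraman et al. (2021) separate interactive from offline learning under recoverability. They also study linear experts, obtaining a quadratic horizon dependence for cloning and improvements with known transitions under further assumptions. Swamy et al. (2022) obtain $T^{3/2}$-type bounds using a simulator and a reward class, without recoverability. To our knowledge, earlier work gives neither a classification over all classes $F$ nor the $T\log T$ rate.

Foster et al. (2024) show that cloning has regret $O(T\log|\Pi|/N)$ for deterministic experts. This is linear in $T$ for a fixed finite class of stationary policies, but quadratic for the product classes studied here. Recent papers explain the value of queries through noisy feedback (Sriraman et al., 2026), misspecification (Zhang et al., 2026), or weaker representational requirements (Viano et al., 2026). Our separations hold for a noiseless, realizable, optimal expert in a known environment.

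Several ingredients come from elsewhere. The upper bound in Theorem 4 is an elementary minimax argument in the style of Syed & Schapire (2007), and the substance of that theorem is its converse. Rare initial branches, and separate treatment of the trajectories that cloning handles, appear in Rajaraman et al. (2020). Running a realizable learner on every labeling is the reduction of Hopkins et al. (2022). Ghost samples go back to Vapnik & Chervonenkis (1971), and Lemma 4 below is a standard shifted form of their argument. Hanneke (2016) related the error of consistent learners to the star number, and Daniely et al. (2015) related it to the graph dimension.

## 6 Conclusion

For deterministic, realizable, time-varying experts and long horizons, a simulator achieves the supervised error of the worst interpolator, and no method without queries does better by more than a constant factor. Queries achieve the error of the best learner. Minimizing ensemble disagreement is therefore an optimal way to use a simulator in this setting, although it does not always match an interactive expert.

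These results are statistical and concern worst-case environments. We do not bound computation or the number of simulated episodes. Corresponding classifications for stochastic experts, and for policies that share parameters across time, are not addressed here.

## A Proofs

### A.1 The upper bound

**Proof of Lemma 1.** Condition on the clone, and put $e_t=\mathbb 1\{f_t^\star\ne\bar f_t\}\in\mathcal E_t$. A set shattered by $\mathcal E_t$ witnesses the graph dimension of $F$, with labels given by $\bar f_t$. So $\mathcal E_t$ has VC dimension at most $d$.

Every transition of a spliced trajectory is drawn under the clone's action. The spliced trajectories are therefore independent rollouts of $\bar\pi$. Their labeling by $e_t$ vanishes on the demonstrations that never differed from $\bar\pi$, so it is listed in step 4. Let $g_t^\star\in G_t$ be the predictor trained on this labeling, and put

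$$\delta_t=\mathbb P_{\bar\pi}\big(g_t^\star(x_t)\ne e_t(x_t)\big).$$

Fact 2 gives $\mathbb E\delta_t\le d/m$.

A history whose actions all agree with $\bar\pi$ is at least as likely under $\bar\pi$ as under any other policy. Thus, for every $\pi$,

$$\mathbb E_\pi\big[I_t\,|g_t^\star(x_t)-e_t(x_t)|\big]\le\delta_t.\tag{2}$$

When $I_t=1$, the action $a_t$ is wrong exactly when $e_t(x_t)=1$. Hence

$$\mathbb P_\pi\big(a_t\ne f_t^\star(x_t)\big)\le\delta_t+\mathbb E_\pi[I_t\,g_t^\star(x_t)]+\mathbb E_\pi\big[(1-I_t)\mathbb 1\{a_t\ne f_t^\star(x_t)\}\big].$$

Since $g_t^\star\in G_t$ and $f_t^\star\in V_t$, we obtain, simultaneously for all $\pi$,

$$J_{\exp}(\pi)\le J_{\rm alg}(\pi)+\frac1T\sum_t\Big(\delta_t+3\widehat{\mathbb E}[I_t\,g_t^\star(x_t)]\Big).$$

On expert trajectories, $I_te_t(x_t)=0$. The set $\mathcal D_3$ is independent of $\bar\pi$ and $g_t^\star$. By (2), the conditional expectation of $\widehat{\mathbb E}[I_tg_t^\star(x_t)]$ is therefore at most $\delta_t$. Taking expectations proves the lemma. □

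**Lemma 4.** *Let $\mathcal H$ be a class of $\{0,1\}$-valued functions. Let $\mathcal N$ be its number of patterns on i.i.d. points $Z_1,Z_1',\dots,Z_m,Z_m'$ from a finitely supported distribution. Then*

$$\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb Eh-\frac3m\sum_ih(Z_i)\Big)\le\frac2m\,\mathbb E\ln\mathcal N.$$

*Proof.* By Jensen's inequality, the left side is at most $\frac1m\mathbb E\sup_hS_h$, where $S_h=\sum_i(h(Z_i')-3h(Z_i))$.

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$, which preserves the distribution, and condition on the points before swapping. Each summand is then identically $0$, identically $-2$, or uniform on $\{1,-3\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbb Ee^{S_h/2}\le1$ for each pattern. Conditionally, it follows that

$$\mathbb E\sup_hS_h\le2\ln\sum_{\text{patterns}}\mathbb Ee^{S_h/2}\le2\ln\mathcal N.\qquad\square$$

**Proof of Lemma 2.** Let $\bar p$ be the probability, averaged over $\mathcal D_1$, that a fresh demonstration differs from $\bar\pi$ at some step. Fact 3 and a union bound give

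$$m\bar p/d\le\min\{c_0T,\ m/d\}.$$

Consider the first term of $J_{\rm alg}(\pi^\star)$ at step $t$. If $K$ trajectories of $\mathcal D_2$ differ from the clone, Fact 1 gives $|G_t|\le(e(1+K/d))^d$. Moreover, $\mathbb EK=m\bar p$. Apply Lemma 4 to $\mathcal D_3$, conditionally on $\bar\pi$ and $G_t$, and then use Jensen's inequality. The expectation of this term is at most

$$\frac{2d}{m}\ln\big(e(1+m\bar p/d)\big).$$

For the second term, put $h_f=(1-I_t)\mathbb 1\{a_t\ne f(x_t)\}$. Every $f\in V_t$ has $\widehat{\mathbb E}h_f=0$, so the term is at most

$$\sup_{f\in F}\big(\mathbb E_{\pi^\star}h_f-3\widehat{\mathbb E}h_f\big).$$

All the $h_f$ vanish on trajectories that never differ from the clone. If $K'$ of $2m$ expert trajectories do differ, Fact 1 bounds the number of patterns by $(e(1+K'/d))^d$. Since $\mathbb EK'=2m\bar p$, Lemma 4 and Jensen's inequality bound the expectation of this term by

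$$\frac{2d}m\ln\big(e(1+2m\bar p/d)\big).$$

Add the two bounds and average over $t$. □

**Proof of Theorem 3.** For $N<3$, use $R\le1$. Otherwise, $J_{\rm alg}(\hat\pi)\le J_{\rm alg}(\pi^\star)$ by Assumption 1, and $m\ge N/5$. Lemmas 1 and 2 give the result. □

### A.2 The lower bound

**Proof of Lemma 3.** Fix a finitely supported distribution $P$ and some $f_0\in F$. Fix also a rule $W$ that maps $k+1$ features to a member of $F$ agreeing with $f_0$ on them. Let

$$v=\mathbb E\,\ell\big(W(z_0,\dots,z_k)(x),\,f_0(x)\big),$$

where $x,z_0,\dots,z_k$ are independent draws from $P$. By Definition 2, $v$ can be made arbitrarily close to $U(k+1)$.

We construct a random environment and a random expert. A lower bound on the average loss of every learner, even one that is told the environment, is a lower bound on $R$.

*The environment.* An episode starts in one of the branches $0,\dots,k$ and stays there. Each branch $i\ge1$ has probability $1/(2N)$, and branch $0$ has the rest. The state records the time, the branch, and a *lane* $c\in\{0,1\}$, initially $0$.

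The first $\lceil k/r\rceil$ steps are *routing steps*. Assign each branch $i\ge1$ a distinct pair $(h(i),j(i))$, consisting of a routing step and a switch. At step $h(i)$, branch $i$ has feature $x^{j(i)}$. There, action $y_1^{j(i)}$ sets the lane to $1$, and every other action leaves it at $0$. All other routing states have feature $x^\circ$. No other action affects the state.

The remaining $L$ steps are *test steps*. At test step $t$, lane $c$ of branch $i$ has feature $z_{t,i,c}$. All these features are drawn independently from $P$ when the environment is built.

*The expert.* Draw independent uniform bits $b_1,\dots,b_k$, and set $b_0=0$. At routing step $h$, the expert uses $g_\beta$, where $\beta_j=b_i$ if $(h,j)$ is assigned to branch $i$, and $\beta_j=0$ if it is unassigned. On branch $i$, the expert therefore takes lane $b_i$. At test step $t$, it uses

$$f_t^\star=W\big(z_{t,0,b_0},\dots,z_{t,k,b_k}\big).$$

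This expert belongs to $\Pi$. On every test state that it visits, its action is that of $f_0$. A demonstration on branch $i$ is thus determined by the environment and $b_i$ alone.

*Loss on an unseen branch.* Fix $i\ge1$. With probability $(1-1/(2N))^N\ge1/2$, no demonstration starts in branch $i$. This event is independent of the features and the bits.

Condition on such a set of demonstrated branches, on all features, on all bits except $b_i$, and on the learner's randomness. The learner's actions on branch $i$, and hence its lane $c$, are now fixed. The bit $b_i$ is still uniform.

For the 0–1 loss, the learner errs at step $h(i)$ with probability at least $1/2$. Summing over branches gives

$$TR\ge k\cdot\frac1{2N}\cdot\frac12\cdot\frac12,$$

which is (a).

For (b), let $f_t^{(\sigma)}$ be the expert's function at test step $t$ when $b_i=\sigma$. For each lane $c$, define

$$\xi_{t,c}=\ell\big(f_0(z_{t,i,c}),\ f_t^{(1-c)}(z_{t,i,c})\big),\qquad S_c=\sum_{\text{test steps }t}\xi_{t,c}.$$

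On the learner's lane, the correct action is $f_0(z_{t,i,c})$ if $b_i=c$, and $f_t^{(1-c)}(z_{t,i,c})$ otherwise. By the triangle inequality, any action has loss at least $\xi_{t,c}/2$ on average over $b_i$. The learner's conditional total loss on the branch is therefore at least $\frac12\min\{S_0,S_1\}$.

*Both lanes are costly.* Keep the other bits fixed and average over the features. The point $z_{t,i,c}$ is independent of the $k+1$ points that define $f_t^{(1-c)}$, so $\mathbb E\xi_{t,c}=v$. Also $0\le\xi_{t,c}\le\Delta$, because $f_t^{(1-c)}$ agrees with $f_0$ at $z_{t,0,0}$.

The differences $\xi_{t,0}-\xi_{t,1}$ are independent across $t$. They have mean zero and second moment at most $2\Delta v$. Hence

$$\mathbb E\min\{S_0,S_1\}=Lv-\tfrac12\mathbb E|S_0-S_1|\ge Lv-\sqrt{L\Delta v/2}.$$

Summing over branches gives

$$TR\ge\frac{k}{8N}\Big(Lv-\sqrt{L\Delta v/2}\Big).$$

Let $v\to U(k+1)$. When $L\,U(k+1)\ge2\Delta$, the limit of the square root is at most $L\,U(k+1)/2$. This proves (b). □

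**Proof of Theorem 4.** Let $\hat\pi$ minimize (1). Since $f_t^\star\in V_t$ and $\pi^\star\in\Pi$,

$$J_{\exp}(\hat\pi)\le J_{\rm dis}(\hat\pi)\le J_{\rm dis}(\pi^\star).$$

The demonstrated features at step $t$ are $N$ independent draws from the expert's feature distribution at that step. Thus $\mathbb EJ_{\rm dis}(\pi^\star)\le U(N)$.

For the lower bound, assume $F$ is nontrivial, since otherwise $U(n)=0$. Take $f,g\in F$ that agree at some $x^\circ$, and take any feature $x$. Put mass $1/(n+1)$ on $x$ and the rest on $x^\circ$. A sample of size $n$ consists only of $x^\circ$ with probability at least $1/e$. Taking the supremum over $f,g,x$ gives

$$U(n)\ge\frac{\Delta}{e(n+1)}.\tag{3}$$

Apply Lemma 3(b) with $r=1$ and $k=n-1\ge n/2$. We have $L\ge0.9T\ge9n\ge2e(n+1)$, so its hypothesis follows from (3). It gives

$$R\ge\frac{0.9\,n\,U(n)}{32N}\ge\frac{n\,U(n)}{40N}.\qquad\square$$

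### A.3 The trichotomy and linear policies

**Lemma 5.** *Fix $D\ge1$. Suppose that for every $q$ there are $f_0\in F$ and $D$ disjoint blocks of $q$ features with the following property. For any choice of at most one feature per block, some $f\in F$ differs from $f_0$, among these $Dq$ features, on exactly the chosen ones. Then for the 0–1 loss and $n\ge D$,*

$$U(n)\ge\frac{D}{10n}\ln\frac{en}{D}.$$

*Proof.* Put $\rho=n/D$ and $q=\lceil4\rho/\ln(e\rho)\rceil$. Then $4\le q\le5\rho/\ln(e\rho)$. Let $P$ be uniform on the $Dq$ features, and let $Z$ count the unsampled features in one block. Using $1-y\ge e^{-2y}$ for $0\le y\le1/2$, and $\ln(e\rho)\le2\sqrt{\rho/e}$, we get

$$\mathbb EZ\ge q\,e^{-2\rho/q}\ge q\,(e\rho)^{-1/2}\ge2.$$

The events that two distinct features are unsampled are negatively correlated. Thus $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$, and $\mathbb P(Z>0)\ge1/2$ by Cauchy–Schwarz.

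Choose an unsampled feature in every block that has one. The corresponding interpolator has expected error at least $1/(2q)$, which gives the claim. □

**Proof of Theorem 5.** We first show that $R=\Omega(1/N)$ for every nontrivial class. If $T<20$, use Lemma 3(a) with $k=r=1$. If $T\ge20$, use Theorem 4 with $n=2$, together with (3). This proves the lower bound in case 1, and in all cases when $\tau<20$. When $\tau\ge20$, put $n=\lfloor\tau/10\rfloor$.

*Case 1.* The pointwise cost $\sup_{f\in V_t}\mathbb 1\{a\ne f(x)\}$ dominates the true loss. The error of idealized DRIL is therefore at most the expert's average pointwise cost.

Consider $N+1$ independent expert features at step $t$. Call an index *critical* if some $f\in F$ differs from $f_t^\star$ at that feature and agrees at the other $N$. The critical features satisfy Definition 1, so there are at most $\mathfrak s$ of them. The expert's expected pointwise cost at step $t$ is the probability that the last index is critical. By exchangeability, this is at most $\mathfrak s/(N+1)$.

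*Case 2.* Theorem 3 gives the upper bound. Since $\mathfrak s=\infty$, Lemma 5 applies with $D=1$. Theorem 4 then gives $R\ge\ln(en)/(400N)$.

*Case 3.* Take $2n$ pairs $(x^i,y^i)$ as in the definition of graph dimension. Let $f_0$ fit all of them, and let $P$ be uniform on their features. For any sample of size $n$, some interpolator errs on every unsampled feature. Hence $U(n)\ge1/2$, and Theorem 4 gives $R\ge n/(80N)$. The upper bound is $\min\{1,T\epsilon(N)\}$, by Theorem 2. □

**Proof of Theorem 6.** The graph dimension is $d$, so Theorem 3 gives the upper bound.

The class has $d$ switches: take $x^\circ=0$ and the standard basis vectors. It also satisfies Lemma 5 with $D=\lfloor d/3\rfloor\ge d/5$ and $f_0\equiv0$. To see this, give each block its own three coordinates, and place its features at distinct points $(\cos\theta,\sin\theta,1)$. A linear functional on these coordinates can be positive on any single chosen point, or on none, and the blocks do not interact. Consequently, for $k\ge d$,

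$$U(k+1)\ge\frac{d}{100k}\ln\frac{ek}{d}.\tag{4}$$

If $T<400$, Lemma 3(a) with $k=r=d$ gives $R\ge d/(3200N)$, which suffices.

If $T\ge400$, take $r=d$ and $k=\min\{N,d\lfloor T/400\rfloor\}\ge d$. Then $L\ge T/2$, and (4) gives $U(k+1)\ge4/T$. Lemma 3(b) applies and yields

$$R\ge\frac{d}{3200N}\ln\frac{ek}{d}.$$

Finally, $k/d\ge\max\{1,\ \min\{T,N/d\}/800\}$, so the logarithm has the required order. □

## B Details of Example 2

**Supervised error.** Let $w^\star$ be the target and set $w_1=0$. On example $K_i$, put $\gamma_i=f_{w_i}(K_i)-f_{w^\star}(K_i)$. Let $w_{i+1}$ be the projection of $w_i-\gamma_i$ onto the ball of radius $1/2$.

Projection onto a closed convex set is firmly nonexpansive, so $\langle\gamma_i,w_i-w^\star\rangle\ge\|\gamma_i\|^2$. It follows that

$$\|w_{i+1}-w^\star\|^2\le\|w_i-w^\star\|^2-\|\gamma_i\|^2.$$

Summing gives $\sum_i\|\gamma_i\|^2\le1/4$. A uniformly chosen iterate among $w_1,\dots,w_N$ therefore has expected loss at most $1/(2\sqrt N)$. Forward training inherits this bound by Theorem 2.

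**Worst-interpolator error.** We adapt the packing construction of Feldman (2016). Fix a unit vector $\mathbf e$. If $N\le cp$ for a small enough universal $c$, the standard spherical packing bound provides unit vectors $v_B\perp\mathbf e$, indexed by $B\subseteq[2N]$, with pairwise inner products at most $1/2$.

For $i\in[2N]$, let $K_i$ be the cone generated by $\{v_B-\mathbf e/2:i\in B\}$. Put $w_B=(v_B+\mathbf e)/3$, which has norm less than $1/2$. The inner product $\langle w_B,v_{B'}-\mathbf e/2\rangle$ is nonpositive for $B'\ne B$, and equals $1/6$ for $B'=B$. Hence $f_{w_B}(K_i)=0$ if $i\notin B$. If $i\in B$, then

$$\|f_{w_B}(K_i)\|\ge\frac{1/6}{\|v_B-\mathbf e/2\|}\ge\frac17.$$

Take the target $w=0$, and let $P$ be uniform on $K_1,\dots,K_{2N}$. Choosing $B$ to be the set of unsampled indices gives $U(N)\ge1/14$. Theorem 4 then gives $R(N,T)\ge1/560$ for $N\ge2$ and $T\ge10N$. □
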